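# Sharp convergence rates of ADMM for linear parabolic state constrained optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glowinski, Song and Yuan proved that the alternating direction method of multipliers (ADMM) converges for linear parabolic optimal control problems with pointwise state constraints, even if no Lagrange multiplier exists. Their theorem gives no rate for the controls. We determine the worst-case rate for their model on a bounded domain of any dimension. The model has a distributed control on an arbitrary open subset, a bounded nonnegative reaction coefficient, and constant state bounds $a\le 0<b$ satisfied by the initial value. For every fixed penalty parameter and exactly solved subproblems, the $n$-th iterate has control error $O(n^{-1/4})$, objective error $O(n^{-1/2})$ and residual $O(n^{-3/4})$. No multiplier, Slater point or source condition is assumed. If the penalty grows linearly with a small enough slope, all three exponents are doubled. An example with a reaction coefficient that jumps in time shows that none of these orders can be improved. For a mass-lumped discretization on nonobtuse meshes, we obtain error bounds that are independent of the mesh.

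**Mathematics Subject Classification** 49J20 · 49M29 · 90C25 · 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain, $\omega\subset\Omega$ a nonempty open set, $0<T<\infty$, $Q=\Omega\times(0,T)$ and $\mathcal O=\omega\times(0,T)$. This article is concerned with the problem

$$
\min_{v\in\mathcal C}\ J(v):=\frac12\iint_Q|y(v)-y_d|^2\,dxdt+\frac\gamma2\iint_{\mathcal O}|v|^2\,dxdt, \tag{1}
$$

where

$$
\mathcal C=\{v\in L^2(\mathcal O)\mid a\le y(v)\le b\ \text{ a.e. in }Q\} \tag{2}
$$

and $y=y(v)$ is the weak solution of

$$
\begin{cases}
\partial_t y-\nu\nabla^2y+a_0y=v\chi_{\mathcal O}&\text{in }Q,\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=\varphi.
\end{cases} \tag{3}
$$

As in [7], the data satisfy

$$
\gamma,\nu>0,\qquad y_d\in L^2(Q),\qquad 0\le a_0\in L^\infty(Q),\qquad a\le0<b,\qquad a\le\varphi\le b,
$$

with constants $a,b$. These assumptions are in force throughout. By the maximum principle $0\in\mathcal C$, so (1)–(3) has a unique solution $u$. We write $y^*=y(u)$ and $J^*=J(u)$.

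The multiplier of the state constraint need not be square integrable. The classical theory produces a measure, provided that the states are continuous and a Slater point exists; see, e.g., [1]. With $L^2$ controls, however, the states can be unbounded when $d\ge2$. When $a=0$, the boundary condition also excludes a uniform Slater point.

One response is to regularize the constraint by the Moreau–Yosida method [10] or the Lavrentiev method [17]. Hintermüller, Schiela and Wollner [9] obtained rates for the former, with exponents that depend on the dimension and on the regularity of the states. Another response is to use the structure of the equation. Christof and Vexler [2] showed that a compatibility between the bound and the differential operator yields improved regularity and finite element error estimates. Their main arguments need neither a Slater point nor a restriction on $d$.

Glowinski, Song and Yuan [7] applied the ADMM of [6] directly to (1)–(3). Using ideas close to those of [11], they proved that the controls, states and objective values converge without any assumption on the multiplier [7, Theorem 1]. Their rate statements are a one-sided ergodic $O(1/n)$ estimate and an $O(1/n)$ estimate of the squared residual. Neither bounds the distance from the iterates to $u$. Wang, Yu and Song [18] later proved multiplier-free convergence of the augmented Lagrangian method for this class of problems, with a superlinear rate for suitable penalty sequences. That method minimizes in both variables jointly, so it does not separate the constraint from the equation.

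The general theory of splitting methods does not close this gap. The nonergodic rates in [4, 8] and the accelerated rates for growing penalties in [19] require a saddle point. For ill-posed linear equations, rates for multiplier methods are known under source conditions [5, 12, 13], which have to be assumed or verified separately. Liu and Hu [16] recently bounded the last-iterate objective of Douglas–Rachford splitting against an arbitrary comparison point, for a restricted range of step sizes. To turn such a bound into a rate for (1)–(3), one would still need to know how well the dual problem can be solved in $L^2(Q)$.

Our aim is to replace the qualitative theorem of [7] by sharp rates under the same hypotheses on the data. We allow constant penalties and slowly increasing ones, as specified in (5) below. The orders obtained for the $n$-th iterate are as follows.

| Quantity | Fixed penalty, [7] | Fixed penalty, here | Linearly growing penalty, here |
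|---|---|---|---|
| control error | $o(1)$ | $n^{-1/4}$ | $n^{-1/2}$ |
| absolute objective error | $o(1)$ | $n^{-1/2}$ | $n^{-1}$ |
| residual | $O(n^{-1/2})$ | $n^{-3/4}$ | $n^{-3/2}$ |

Every order in the last two columns is attained by a single instance of (1)–(3), which can be constructed in any dimension.

The proof has two parts. First, a Lyapunov function bounds the error of the last iterate by the gap in the optimal value of a Moreau–Yosida problem, whose parameter is proportional to the sum of the penalties used so far. Second, we estimate this gap by switching off an infeasible control wherever it pushes the state against a bound. The switching is a version of the classical bounded penalization of obstacle problems [14, Chapter IV]. The link between obstacle problems and state constraints appears in [3], and the compatibility that we exploit is of the kind used in [2].

The algorithm is stated in Sect. 2, and the Lyapunov analysis is carried out in Sect. 3. In Sect. 4 we prove the rates and their sharpness. Section 5 treats a discretized problem, and Sect. 6 concludes.

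## 2 ADMM with nondecreasing penalties for problem (1)–(3)

Let $U=L^2(\mathcal O)$ and $Y=L^2(Q)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of either space. Let $S(v)=y(v)$, and let $\bar S=S-S(0)\in\mathcal L(U,Y)$ be the linear part of $S$. Put

$$
K=\{z\in Y\mid a\le z\le b\},\qquad P_K(z)=\max\{a,\min\{b,z\}\}.
$$

Problem (1)–(3) amounts to minimizing $J(v)$ subject to $S(v)=z\in K$.

**Algorithm 1.** Choose $u^0\in U$, $\lambda^0\in Y$ and penalties $\beta_k>0$. With $y^k=S(u^k)$, compute for $k\ge1$

$$
\begin{cases}
z^k=P_K\big(y^{k-1}+\lambda^{k-1}/\beta_k\big),\\[2pt]
u^k=\arg\min_{v\in U}\Big\{J(v)+(\lambda^{k-1},S(v)-z^k)+\dfrac{\beta_k}2\|S(v)-z^k\|^2\Big\},\\[2pt]
\lambda^k=\lambda^{k-1}+\beta_k(y^k-z^k).
\end{cases} \tag{4}
$$

We always assume that

$$
0\le\beta_{k+1}-\beta_k\le\frac1{20}\min\{1,\beta_1\},\qquad k\ge1. \tag{5}
$$

Every constant sequence $\beta_k=\beta>0$ satisfies (5), and then (4) is exactly Algorithm 1 of [7]. Define

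$$
B_n=\sum_{k=2}^n\beta_k\quad(n\ge2),\qquad c_k=\beta_k^2+\beta_k .
$$

The increment $\Delta=\beta_{k+1}-\beta_k$ satisfies $\Delta\le1/20$ and $\Delta\le\beta_k/20$, and $c_{k+1}-c_k=\Delta(2\beta_k+\Delta+1)$. Hence

$$
0\le\beta_{k+1}^2-\beta_k^2\le c_{k+1}-c_k\le\frac{\beta_k}6 . \tag{6}
$$

In particular, for $n\ge2$,

$$
\beta_n^2\le\beta_2^2+\frac{B_n}{6},\qquad B_{n+1}\le3B_n,\qquad B_n\ge(n-1)\beta_1 . \tag{7}
$$

## 3 Convergence of Algorithm 1

This section uses only that $U$ and $Y$ are Hilbert spaces, $S$ is continuous and affine, $K$ is closed and convex, and the problem is feasible.

### 3.1 Preliminaries

The Hessian of $J$ defines the norm

$$
\|v\|_J^2=\gamma\|v\|^2+\|\bar Sv\|^2 .
$$

For $\rho>0$ we define the *penalty gap*

$$
G(\rho)=J^*-\inf_{v\in U}\Big\{J(v)+\frac\rho2\operatorname{dist}(S(v),K)^2\Big\}\in[0,J^*]. \tag{8}
$$

For $k\ge1$, set

$$
r_k=y^k-z^k,\qquad s_k=y^k-y^{k-1},\qquad e_k=r_k-s_k=y^{k-1}-z^k,
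$$

$$
P_k=\|r_k\|^2+\|s_k\|^2,\qquad D_k=\|u^k-u^{k-1}\|_J^2\ge\|s_k\|^2,
$$

$$
\mu^k=\lambda^{k-1}+\beta_ke_k=\lambda^k-\beta_ks_k .
$$

We call $\sqrt{P_k}$ the *residual*. For a constant penalty, $\beta P_k$ is the quantity $E_k$ of [7].

The optimality conditions of the two subproblems in (4) are

$$
(\mu^k,z-z^k)\le0\quad\forall z\in K,\qquad\qquad DJ(u^k)+\bar S^*\lambda^k=0. \tag{9}
$$

Since $J$ is quadratic, the second condition gives

$$
J(v)=J(u^k)-(\lambda^k,S(v)-y^k)+\frac12\|v-u^k\|_J^2\qquad\forall v\in U . \tag{10}
$$

Subtract the second conditions in (9) for $k$ and $k-1$, and test with $u^k-u^{k-1}$. This yields

$$
\beta_k(r_k,s_k)=-D_k,\qquad \beta_k\|e_k\|^2=\beta_kP_k+2D_k,\qquad k\ge2. \tag{11}
$$

Finally, the definitions imply

$$
z^{k+1}-z^k=r_k-e_{k+1},\qquad \mu^{k+1}-\mu^k=\beta_{k+1}e_{k+1}+\beta_ks_k,\qquad k\ge1. \tag{12}
$$

### 3.2 A nonasymptotic error estimate

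The first lemma extends the monotonicity of the residual, known from [8] and [7, Lemma 2], to nondecreasing penalties.

**Lemma 1** *For $k\ge1$,*

$$
\beta_{k+1}^2P_{k+1}+2\beta_{k+1}D_{k+1}\le\beta_{k+1}^2P_k. \tag{13}
$$

*In particular, $\{P_k\}$ is nonincreasing.*

*Proof* Put $p_1=\beta_{k+1}e_{k+1}$, $p_2=\beta_ks_k$ and $p_3=\beta_{k+1}r_k$. By (9), we have $(\mu^{k+1}-\mu^k,z^{k+1}-z^k)\ge0$. In view of (12), this means

$$
0\le2(p_1+p_2,p_3-p_1)=\|p_2\|^2+\|p_3\|^2-\|p_1\|^2-\|p_1+p_2-p_3\|^2 .
$$

Thus $\|p_1\|^2\le\|p_2\|^2+\|p_3\|^2\le\beta_{k+1}^2P_k$. By (11), $\|p_1\|^2$ is the left-hand side of (13). □

We now introduce

$$
g_k=J^*-J(u^k)-(\mu^k,r_k),\qquad 
\Phi_k=g_k+\frac{\beta_k}2\|s_k\|^2+\beta_{k+1}^2P_k .
$$

It follows from (6) that

$$
0\le\Phi_k-g_k\le c_kP_k. \tag{14}
$$

**Lemma 2** *For $k\ge1$,*

$$
\Phi_k\ge\frac14\|u^k-u\|_J^2\qquad\text{and}\qquad \Phi_k-\Phi_{k+1}\ge\frac13\beta_{k+1}P_{k+1}. \tag{15}
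$$

*Proof* Taking $v=u$ in (10) gives

$$
g_k=\frac12\|u^k-u\|_J^2+\beta_k(s_k,y^k-y^*)+(\mu^k,z^k-y^*).
$$

The last term is nonnegative by (9). Since $\|y^k-y^*\|\le\|u^k-u\|_J$, Young's inequality yields

$$
g_k\ge\frac12\|u^k-u\|_J^2+\beta_k(s_k,y^k-y^*)\ge\frac14\|u^k-u\|_J^2-\beta_k^2\|s_k\|^2 . \tag{16}
$$

This proves the first assertion.

For the second one, (10) gives

$$
J(u^{k+1})-J(u^k)=-(\lambda^{k+1},s_{k+1})-\frac12D_{k+1},
$$

while (9) and (12) give $(\mu^k,r_k)\le(\mu^k,e_{k+1})$. Using $r_{k+1}=e_{k+1}+s_{k+1}$, we find

$$
\begin{aligned}
g_k-g_{k+1}
&\ge(\mu^{k+1}-\lambda^{k+1},s_{k+1})-\frac12D_{k+1}+(\mu^{k+1}-\mu^k,e_{k+1})\\
&=-\beta_{k+1}\|s_{k+1}\|^2-\frac12D_{k+1}+\beta_{k+1}\|e_{k+1}\|^2+\beta_k(s_k,e_{k+1})\\
&\ge\frac{\beta_{k+1}}2P_{k+1}-\beta_{k+1}\|s_{k+1}\|^2-\frac{\beta_k}2\|s_k\|^2 .
\end{aligned}
$$

The last step uses $\beta_k(s_k,e_{k+1})\ge-\frac{\beta_k}2\|s_k\|^2-\frac{\beta_{k+1}}2\|e_{k+1}\|^2$ and (11). Consequently,

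$$
\Phi_k-\Phi_{k+1}\ge\frac{\beta_{k+1}}2P_{k+1}-\frac32\beta_{k+1}\|s_{k+1}\|^2+\beta_{k+1}^2P_k-\beta_{k+2}^2P_{k+1}.
$$

By (13) and $\|s_{k+1}\|^2\le D_{k+1}$, the right-hand side is at least

$$
\Big(\frac{\beta_{k+1}}2-(\beta_{k+2}^2-\beta_{k+1}^2)\Big)P_{k+1}.
$$

The assertion follows from (6). □

**Theorem 1** *Let (5) hold, and define*

$$
R=\frac34\|\lambda^1\|^2+3c_2\Phi_1,\qquad \varepsilon_n=G(B_n/4)+\frac R{B_n}.
$$

*Then the iterates of Algorithm 1 satisfy, for every $n\ge2$,*

$$
\|u^n-u\|_J^2\le8\varepsilon_n,\qquad \|\lambda^n\|^2\le4B_n\varepsilon_n,\qquad P_{n+1}\le\frac{12\,\varepsilon_n}{B_n}. \tag{17}
$$

*Proof* Unless indicated otherwise, sums run over $k=2,\dots,n$. For $k\ge2$, (11) implies

$$
\beta_k(\mu^k,r_k)=(\lambda^k,\lambda^k-\lambda^{k-1})+\beta_kD_k\ge\frac12\big(\|\lambda^k\|^2-\|\lambda^{k-1}\|^2\big).
$$

Therefore

$$
\sum\beta_kg_k+\frac12\|\lambda^n\|^2-\frac12\|\lambda^1\|^2\le\sum\beta_k\big(J^*-J(u^k)\big). \tag{18}
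$$

Consider the averages $\bar u=B_n^{-1}\sum\beta_ku^k$ and $\bar z=B_n^{-1}\sum\beta_kz^k\in K$. They satisfy $S(\bar u)-\bar z=(\lambda^n-\lambda^1)/B_n$. By the convexity of $J$ and by (8) with $\rho=B_n/4$,

$$
\sum\beta_k\big(J^*-J(u^k)\big)\le B_n\big(J^*-J(\bar u)\big)\le B_nG(B_n/4)+\frac18\|\lambda^n-\lambda^1\|^2 .
$$

Together with (18), this gives

$$
\sum\beta_kg_k+\frac14\|\lambda^n\|^2\le B_nG(B_n/4)+\frac34\|\lambda^1\|^2. \tag{19}
$$

Next, we use (14), Lemma 2, summation by parts and (6) to obtain

$$
\begin{aligned}
\sum\beta_k(\Phi_k-g_k)&\le3\sum c_k(\Phi_{k-1}-\Phi_k)\\
&=3c_2\Phi_1+3\sum_{k=2}^{n-1}(c_{k+1}-c_k)\Phi_k-3c_n\Phi_n\\
&\le3c_2\Phi_1+\frac12\sum\beta_k\Phi_k .
\end{aligned}
$$

Adding this to (19), we arrive at

$$
\frac12\sum\beta_k\Phi_k+\frac14\|\lambda^n\|^2\le B_n\varepsilon_n. \tag{20}
$$

The sequence $\{\Phi_k\}$ is nonnegative and nonincreasing. Hence $\|\lambda^n\|^2\le4B_n\varepsilon_n$ and $\Phi_n\le2\varepsilon_n$, and (15) yields the bound on $\|u^n-u\|_J$.

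Finally, for $2\le k\le n$, Lemmas 1 and 2 give

$$
\Phi_k\ge\frac13\sum_{j=k+1}^{n+1}\beta_jP_j\ge\frac13P_{n+1}\sum_{j=k}^n\beta_j .
$$

Since $\sum_{2\le k\le j\le n}\beta_k\beta_j\ge B_n^2/2$, it follows that $\sum\beta_k\Phi_k\ge P_{n+1}B_n^2/6$. The last estimate in (17) now follows from (20). □

## 4 Convergence rate of Algorithm 1

It remains to estimate $G$, and this is where the parabolic equation enters. Let

$$
M=\sup_{z\in K}\|z-y_d\|\le\|y_d\|+\max\{|a|,b\}\,|Q|^{1/2}.
$$

### 4.1 Estimate of the penalty gap

The solution of (3) belongs to

$$
W=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))\subset C([0,T];L^2(\Omega)),
$$

and depends continuously on $v$ in this space [15]. By the Aubin–Lions lemma, $S:U\to Y$ is compact. We need two further standard properties.

**(P1)** *If $v\le0$ a.e. on $\mathcal O\cap\{S(v)>b\}$ and $v\ge0$ a.e. on $\mathcal O\cap\{S(v)<a\}$, then $v\in\mathcal C$.*

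Indeed, let $y=S(v)$. Since $b>0$, the function $(y-b)^+$ lies in $L^2(0,T;H_0^1(\Omega))$. We test (3) with it. As $a_0y(y-b)^+\ge0$ and $v(y-b)^+\le0$, we obtain

$$
\|(y(t)-b)^+\|_{L^2(\Omega)}\le\|(\varphi-b)^+\|_{L^2(\Omega)}=0 .
$$

The lower bound follows in the same way with the test function $-(a-y)^+$, because $a\le0$.

**(P2)** *If $\xi\in U$ and $w=\bar S\xi$, then $\|w\|^2\le2T\iint_{\mathcal O}(\xi w)^+\,dxdt$.*

Indeed, testing the equation for $w$ with $w$ gives $\frac12\|w(t)\|_{L^2(\Omega)}^2\le\int_0^t\!\int_\omega\xi w$, and it suffices to integrate in $t$.

The next lemma turns any control into a feasible one without increasing its modulus.

**Lemma 3** *Let $v\in U$ and $\eta>\operatorname{dist}(S(v),K)$. There exists $\tilde v\in\mathcal C$ such that $\xi=v-\tilde v$ satisfies*

$$
\|\tilde v\|^2+\|\xi\|^2\le\|v\|^2\qquad\text{and}\qquad\|\bar S\xi\|^2\le2T\eta\,\|\xi\|. \tag{21}
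$$

*Proof* Put $y=S(v)$, $\epsilon=(\eta-\|y-P_Ky\|)/|Q|^{1/2}>0$ and $H(s)=\min\{1,s^+/\epsilon\}$. Write $v=v^+-v^-$ with $v^\pm=\max\{\pm v,0\}$, and define $N:Y\to U$ by

$$
N(q)=v^+H(b-q)-v^-H(q-a)\quad\text{on }\mathcal O .
$$

We have $|N(q)|\le|v|$, and $N$ is continuous by dominated convergence. Thus $S\circ N$ is continuous and has relatively compact range. Schauder's theorem provides a fixed point $\tilde y$. We set $\tilde v=N(\tilde y)$, so that $\tilde y=S(\tilde v)$.

Where $\tilde y>b$ we have $\tilde v\le0$, and where $\tilde y<a$ we have $\tilde v\ge0$. By (P1), $\tilde v\in\mathcal C$. Moreover, $\tilde v$ lies pointwise between $0$ and $v$. Hence $\xi\tilde v\ge0$, which proves the first inequality in (21).

Let $w=\bar S\xi=y-\tilde y$. At a point where $\xi>0$, we have $v>0$ and $H(b-\tilde y)<1$. Thus $\tilde y>b-\epsilon$, and $w<y-b+\epsilon$. At a point where $\xi<0$, we find likewise that $\tilde y<a+\epsilon$ and $-w<a-y+\epsilon$. Therefore

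$$
(\xi w)^+\le|\xi|\,\big(|y-P_Ky|+\epsilon\big)\quad\text{a.e. in }\mathcal O .
$$

By the Cauchy–Schwarz inequality and the choice of $\epsilon$, the integral of the right-hand side is at most $\eta\|\xi\|$. Property (P2) gives the second inequality in (21). □

**Lemma 4** *For every $\rho>0$,*

$$
G(\rho)\le\frac{TM^2}{2\sqrt{\gamma\rho}}. \tag{22}
$$

*Proof* Let $v,\eta,\tilde v,\xi$ be as in Lemma 3, and put $\tilde y=S(\tilde v)\in K$ and $w=\bar S\xi$. Then

$$
\frac12\|\tilde y-y_d\|^2-\frac12\|S(v)-y_d\|^2=-(\tilde y-y_d,w)-\frac12\|w\|^2\le M\|w\| .
$$

Write $X=(\eta\|\xi\|)^{1/2}$. By $J^*\le J(\tilde v)$ and (21),

$$
\begin{aligned}
J^*-J(v)-\frac\rho2\eta^2&\le M\sqrt{2T}\,X-\frac\gamma2\|\xi\|^2-\frac\rho2\eta^2\\
&\le M\sqrt{2T}\,X-\sqrt{\gamma\rho}\,X^2\le\frac{TM^2}{2\sqrt{\gamma\rho}} .
\end{aligned}
$$

Let $\eta$ decrease to $\operatorname{dist}(S(v),K)$ and take the supremum over $v$. □

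*Remark 1* Let $u_\rho$ attain the infimum in (8), so that $u_\rho$ is the Moreau–Yosida approximation of $u$. Strong convexity gives $\frac12\|u_\rho-u\|_J^2\le G(\rho)$. Hence $\|u_\rho-u\|_J^2\le TM^2/\sqrt{\gamma\rho}$. In contrast to the exponents in [9], this one does not depend on the dimension.

### 4.2 Nonergodic convergence rate

We can now state the main result.

**Theorem 2** *Let the data satisfy the assumptions of Sect. 1, let (5) hold, and let $(u^0,\lambda^0)\in U\times Y$ be arbitrary. There is a constant $C$, independent of $n$, such that for all $n\ge2$*

$$
\|u^n-u\|+\|y^n-y^*\|+\|z^n-y^*\|\le CB_n^{-1/4}, \tag{23}
$$

$$
|J(u^n)-J^*|\le CB_n^{-1/2},\qquad \sqrt{P_n}\le CB_n^{-3/4},\qquad\|\lambda^n\|\le CB_n^{1/4}. \tag{24}
$$

*If $u^0=0$ and $\lambda^0=0$, then (17) holds with*

$$
\varepsilon_n\le M^2\left(\frac{T}{\sqrt{\gamma B_n}}+\frac{10\,\beta_1(1+\beta_1)^2}{B_n}\right). \tag{25}
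$$

*Proof* By Lemma 4,

$$
\varepsilon_n\le\frac{TM^2}{\sqrt{\gamma B_n}}+\frac R{B_n}=O(B_n^{-1/2}).
$$

Theorem 1 and (7) give the bounds on $u^n$, $y^n$, $\lambda^n$ and $P_n$. The bound on $z^n=y^n-r_n$ follows from them.

For the objective, (8) and $z^n\in K$ yield

$$
J^*-J(u^n)\le G(B_n)+\frac{B_n}2\|r_n\|^2=O(B_n^{-1/2}).
$$

In the other direction, (11) gives $(\mu^n,r_n)=(\lambda^n,r_n)+D_n$. Using (16) and (7), we obtain

$$
J(u^n)-J^*=-g_n-(\mu^n,r_n)\le\beta_n^2P_n+\|\lambda^n\|\,\|r_n\|=O(B_n^{-1/2}).
$$

Now let $u^0=0$ and $\lambda^0=0$. Since $0\in\mathcal C$, we have $z^1=y^0$, $\mu^1=0$ and $r_1=s_1$. Comparing $u^1$ with $0$ in the second subproblem of (4) gives

$$
J(u^1)+\frac{\beta_1}2\|r_1\|^2\le J(0)\le\frac{M^2}2 .
$$

Hence $\|\lambda^1\|^2\le\beta_1M^2$ and $\beta_1P_1\le2M^2$. Also $g_1\le J^*\le M^2/2$, so (14) implies $\Phi_1\le\frac52(1+\beta_1)M^2$. By (6), $c_2\le\frac76\beta_1(1+\beta_1)$. Thus $R\le10\beta_1(1+\beta_1)^2M^2$, which proves (25). □

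Two choices of the penalties are of particular interest.

* If $\beta_k=\beta$, then $B_n=(n-1)\beta$. For every $\beta>0$, the algorithm of [7] therefore satisfies
$$
\|u^n-u\|=O(n^{-1/4}),\qquad|J(u^n)-J^*|=O(n^{-1/2}),\qquad\sqrt{P_n}=O(n^{-3/4}).
$$
* If $\beta_k=\beta+(k-1)\Delta$ with $0<\Delta\le\min\{1,\beta\}/20$, then $B_n\ge\Delta n(n-1)/2$, and
$$
\|u^n-u\|=O(n^{-1/2}),\qquad|J(u^n)-J^*|=O(n^{-1}),\qquad\sqrt{P_n}=O(n^{-3/2}).
$$

*Remark 2* For a fixed penalty, the stopping test $\max\{\|r_n\|,\beta\|s_n\|\}\le\epsilon$ of [7, Remark 3] is met after $O(\epsilon^{-4/3})$ iterations. The rate stated in [7] gives $O(\epsilon^{-2})$. All these rates count outer iterations, and a larger penalty may make the $u$-subproblem more expensive to solve.

### 4.3 Sharpness of the rates

**Theorem 3** *Let $d,\Omega,\omega,T,\nu,\gamma,a,b$ be arbitrary as in Sect. 1, and let $\varphi=0$. There exist $a_0,y_d\in L^\infty(Q)$, with $a_0\ge0$, that have the following property. For every penalty sequence satisfying (5) and every $(u^0,\lambda^0)\in U\times Y$, there is $c>0$ such that, for all sufficiently large $n$,*

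$$
\|u^n-u\|\ge cB_n^{-1/4},\qquad\|\lambda^n\|\ge cB_n^{1/4},\qquad\sqrt{P_n}\ge cB_n^{-3/4}. \tag{26}
$$

*Moreover,*

$$
\limsup_{n\to\infty}B_n^{1/2}\big(J^*-J(u^n)\big)>0. \tag{27}
$$

*Proof* We first construct a problem whose optimal control jumps at $t_0=T/2$. Let $\omega_0$ be an open ball with closure in $\omega$, and choose

* $\psi\in C_c^\infty(\omega)$ with $0\le\psi\le1$ and $\psi=1$ on $\omega_0$;
* $\alpha\in C_c^\infty(\omega_0)$ with $\alpha\ge0$ and $\alpha\not\equiv0$;
* $\zeta\in C_c^\infty((-1,1))$ with $0\le\zeta\le1$ and $\zeta(0)=1$.

Write $\zeta_\sigma(t)=\zeta((t-t_0)/\sigma)$ for $0<\sigma\le t_0$. Define

$$
a_0=\alpha(x)\chi_{\{t>t_0\}},\qquad L=\partial_t-\nu\nabla^2+a_0,\qquad \hat y=b\,\psi(x)\zeta_{t_0}(t),\qquad\hat u=L\hat y .
$$

The function $\hat u$ has compact support in $\mathcal O$. Hence $S(\hat u)=\hat y\in K$. Furthermore, $\hat u$ is smooth up to $t=t_0$ from either side, and

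$$
\hat u(t_0+)-\hat u(t_0-)=b\alpha .
$$

Let $f=-\partial_t\hat u-\nu\nabla^2\hat u+a_0\hat u$, computed separately for $t<t_0$ and $t>t_0$. Then $f$ is bounded, and we put $y_d=\hat y+\gamma f$.

For $\xi\in U$ and $w=\bar S\xi$, integration by parts on the two time intervals gives

$$
(\hat u,\xi)=(f,w)-b\int_\Omega\alpha\,w(t_0)\,dx .
$$

Therefore

$$
(DJ(\hat u),\xi)=(\hat y-y_d,w)+\gamma(\hat u,\xi)=-\gamma b\int_\Omega\alpha\,w(t_0)\,dx. \tag{28}
$$

If $v\in\mathcal C$, then $S(v)(t_0)\le b$, because $S(v)\in C([0,T];L^2(\Omega))$. Since $\hat y(t_0)=b$ on $\omega_0$, (28) implies $(DJ(\hat u),v-\hat u)\ge0$. Thus $\hat u=u$ is the solution of (1)–(3).

Next, let $w_\sigma=\alpha\zeta_\sigma$ and $\xi_\sigma=Lw_\sigma$. The function $\xi_\sigma$ is supported in $\mathcal O$, and

$$
\bar S\xi_\sigma=w_\sigma,\qquad\|w_\sigma\|\le C\sigma^{1/2},\qquad\|\xi_\sigma\|\le C\sigma^{-1/2}.
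$$

From (28) and (9), we obtain

$$
\gamma b\|\alpha\|_{L^2(\Omega)}^2=\big(DJ(u^n)-DJ(u),\xi_\sigma\big)+(\lambda^n,w_\sigma).
$$

As $DJ$ is Lipschitz continuous, there is a constant $C_1$ such that

$$
1\le C_1\big(\sigma^{-1/2}\|u^n-u\|+\sigma^{1/2}\|\lambda^n\|\big)\qquad\forall\sigma\in(0,t_0],\ n\ge1. \tag{29}
$$

By Theorem 2, $\|u^n-u\|\le C_2B_n^{-1/4}$ and $\|\lambda^n\|\le C_2B_n^{1/4}$ for some $C_2>0$. For any fixed $\theta>0$ and all large $n$, we may take $\sigma=\theta^2B_n^{-1/2}$ in (29). This gives

$$
1\le C_1\big(\theta^{-1}B_n^{1/4}\|u^n-u\|+\theta B_n^{-1/4}\|\lambda^n\|\big).
$$

For $\theta=1/(2C_1C_2)$, the second term on the right contributes at most $1/2$, and the first inequality in (26) follows. For $\theta=2C_1C_2$, the first term contributes at most $1/2$, and we get $\|\lambda^n\|\ge c'B_n^{1/4}$ with some $c'>0$.

To treat the residual, fix $\Lambda>1$ with $c'\Lambda^{1/4}\ge C_2+1$. Given a large $n$, let $m>n$ be the first index with $B_m\ge\Lambda B_n$. By (7), $B_m\le3\Lambda B_n$. Lemma 1 then yields

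$$
B_n^{1/4}\le\|\lambda^m\|-\|\lambda^n\|\le\sum_{k=n+1}^m\beta_k\|r_k\|\le3\Lambda B_n\sqrt{P_n},
$$

which is the last inequality in (26).

Finally, the first inequality in (16) and (6) give

$$
\begin{aligned}
\beta_kg_k&\ge\frac{c_k}2\|y^k-y^*\|^2-\frac{\beta_k^2}2\|y^{k-1}-y^*\|^2\\
&\ge\frac{\beta_{k+1}^2}2\|y^k-y^*\|^2-\frac{\beta_k^2}2\|y^{k-1}-y^*\|^2 .
\end{aligned}
$$

Hence the sums $\sum_{k=2}^n\beta_kg_k$ are bounded from below. By (18), for all large $n$,

$$
\sum_{k=2}^n\beta_k\big(J^*-J(u^k)\big)\ge\frac{(c')^2}2B_n^{1/2}-C .
$$

Since $\sum_{k=2}^n\beta_kB_k^{-1/2}\le2B_n^{1/2}$ and $B_n\to\infty$, this proves (27). □

*Remark 3* By (28), the multiplier in this example is the finite measure $\gamma b\,\alpha\otimes\delta_{t_0}$. If $a<0$, then $v=0$ is a Slater point. Thus neither a Slater condition nor the existence of a measure-valued multiplier improves the orders of Theorem 2, even for $d=1$.

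*Remark 4* The explicit constant in [7, Theorem 3] is derived from the inequality $J(u^k)\ge J^*$. By (27), this inequality can fail for infinitely many $k$. The order stated there is not affected, since it also follows from [7, Lemmas 2 and 3]. Our proofs use none of these statements.

## 5 Mesh independence of Algorithm 1

The experiments in [7] suggest that the iteration count does not deteriorate under mesh refinement. We prove a bound of this kind for a mass-lumped version of the backward Euler and piecewise linear finite element scheme used there.

Let $\Omega$ be a polytope with a conforming nonobtuse simplicial mesh. Index the interior vertices by $i$ and $l$, and denote the lumped masses by $m_i>0$. The stiffness matrix $(\kappa_{il})$ is symmetric positive definite. Since the mesh is nonobtuse,

$$
\kappa_{il}\le0\quad(l\ne i),\qquad\sum_l\kappa_{il}\ge0. \tag{30}
$$

Let $\tau=T/N_\tau$. Let $Y_h$ be the space of grid functions $(y_i^j)$, $1\le j\le N_\tau$, with the norm

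$$
\|y\|^2=\tau\sum_{i,j}m_i|y_i^j|^2 .
$$

Let $U_h\subset Y_h$ consist of the grid functions that vanish at the vertices outside $\omega$. Given $a_{0,i}^j\ge0$ and $y_i^0\in[a,b]$, define $y=S_h(v)$ by

$$
m_i\frac{y_i^j-y_i^{j-1}}\tau+\nu\sum_l\kappa_{il}y_l^j+m_ia_{0,i}^jy_i^j=m_iv_i^j. \tag{31}
$$

The set $K_h$ is defined by the bounds $a\le y_i^j\le b$, so the orthogonal projection onto $K_h$ is nodal truncation. For a target $y_{d,h}\in Y_h$, the discrete problem and the discrete Algorithm 1 are obtained by replacing $U,Y,S,K,y_d$ with their discrete counterparts. Put

$$
M_h=\sup_{z\in K_h}\|z-y_{d,h}\|\le\|y_{d,h}\|+\max\{|a|,b\}\,|Q|^{1/2}.
$$

**Theorem 4** *Let (5) and (30) hold, and start the discrete Algorithm 1 from $u^0=0$, $\lambda^0=0$. Then (17) and (25) hold in the discrete norms, with $M_h$ in place of $M$ and the solution of the discrete problem in place of $u$. In particular, the bounds are uniform in the mesh and in $\tau$ whenever $\|y_{d,h}\|$ is bounded.*

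*Proof* Section 3 applies to any feasible problem in Hilbert spaces of the form considered there. The proofs of Lemmas 3 and 4 and of (25) use the state equation only through (P1), (P2) and compactness. Compactness is automatic in finite dimensions, and $|Q|$ is replaced by $T\sum_im_i\le|Q|$. It therefore suffices to verify (P1) and (P2). Note that (P1) also gives the feasibility of $v=0$.

Let $v$ satisfy the hypothesis of (P1), and suppose that the maximum of $y=S_h(v)$ exceeds $b$. Choose $(i,j)$ attaining this maximum with $j$ minimal. Then $j\ge1$ and $y_i^j>y_i^{j-1}$. By (30) and $y_i^j>0$,

$$
\sum_l\kappa_{il}y_l^j\ge y_i^j\sum_l\kappa_{il}\ge0 .
$$

The left-hand side of (31) is thus positive, whereas $v_i^j\le0$. This is a contradiction. The lower bound is treated in the same way, so (P1) holds.

For (P2), let $w=\bar S_h\xi$. Multiply its equation by $\tau w_i^j$ and sum over $i$ to obtain

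$$
\frac12\sum_im_i|w_i^j|^2-\frac12\sum_im_i|w_i^{j-1}|^2\le\tau\sum_im_i\xi_i^jw_i^j .
$$

Since $w^0=0$, we have $\sum_im_i|w_i^j|^2\le2\tau\sum_{i,j'}m_i(\xi_i^{j'}w_i^{j'})^+$ for every $j$. Multiplying by $\tau$ and summing over $j$ gives (P2). □

## 6 Conclusion

We determined the worst-case orders of convergence of ADMM for problem (1)–(3) on bounded domains of any dimension, with no assumption on the Lagrange multiplier. For penalties satisfying (5), the control error, the objective error and the residual are of order $B_n^{-1/4}$, $B_n^{-1/2}$ and $B_n^{-3/4}$, where $B_n=\beta_2+\dots+\beta_n$. This makes the convergence theorem of [7] quantitative for every fixed penalty, and shows that a slow linear increase of the penalty doubles the exponents. The explicit estimates carry over to a mass-lumped scheme on nonobtuse meshes.

The upper bounds rely on the maximum principle. The example attaining them has a reaction coefficient that is discontinuous in time, and we do not know whether better orders hold when $a_0$ is constant.
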